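# A Counting Proof of Consistency for Random Forest Prediction Intervals with Spatially Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Jun, Nettleton and Zhu build random forest prediction intervals for spatial data from a weighted kernel estimator of the conditional error distribution. Their main theorem states that this estimator is consistent. We give an elementary, self-contained proof. Their assumptions force every leaf to hold far more than $\log n$ observations, so a union bound counts the out-of-bag points in all possible leaves at once. Independence between weights and errors, kernel expansions and covariance calculations for weighted sums then become unnecessary. No earlier consistency theorem for forests or density estimators is used.

## 1 Introduction

A random forest prediction interval requires an estimate of the distribution of the response around its prediction. Meinshausen [8] obtained one by weighting the training responses, and Zhang *et al.* [12] used out-of-bag errors. Lu and Hardin [6] combined these ideas, and proved consistency for independent data and a sample-split version of their estimator. Jun, Nettleton and Zhu [4] treat spatial data by applying the weights of [6], with kernel smoothing, to the generalized least squares forest (RF-GLS) of Saha *et al.* [10].

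The only proof we know of their consistency theorem is the one in [4]. It uses five lemmas and second-order expansions of error densities. It also draws on the spatial density theory of [7], the consistency theorem of [10], and a lemma of [8]. Its expectations are factorized by treating weights and errors as independent, at least asymptotically. This step is delicate, because the trees are grown from responses correlated with the out-of-bag errors.

We avoid the question of independence. Once the ranks of the errors are held fixed, the covariates still fall into a given box independently of one another. The out-of-bag points of a box therefore behave like a random sample from the sites that the box covers. This holds for all boxes simultaneously, and so for whichever leaves the algorithm selects. The mixing condition is then needed only for an unweighted law of large numbers.

The closest earlier technique is the concentration over all rectangles of Wager and Walther [11], who treat independent data without the bootstrap. Related arguments cover autoregressions [2] and bootstrap forests for independent data [1, 3]. The use of ranks, the division into a variance term and a shift term, and the idea of Lemma A.2 come from [8]. The treatment of badly predicted units follows [6]. Replacing multinomial counts by Poisson counts is standard [9], and bounding a quadratic form from below by counting large coordinates is in the spirit of [5].

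Section 2 defines the estimator and states the theorem, and Section 3 discusses its scope. The Appendix contains the assumptions and the complete proof.

## 2 Methods

### 2.1 Point Prediction for Spatial Data

We observe $Y_i=m(X_i)+\epsilon_i$ at $z_i=(X_i,s_i)$, $i=1,\dots,n$, where $X_i\in[0,1]^p$ and the sites $s_i\in\mathbb R^d$ are nonrandom. A *box* is a product of intervals. The number of trees $B$ may be fixed or may grow at any polynomial rate in $n$.

Tree $b$ has a bootstrap sample of size $n$, drawn independently of the data and of the other samples, in which index $i$ occurs $n_{ib}$ times. The *bootstrap count* of a box is the sum of $n_{ib}$ over the $z_i$ in it. As in Algorithm 3 of [4], a node is split, along a covariate or a spatial coordinate, as long as its bootstrap count exceeds $k=k_n$, the *nodesize*. The form of the splitting criterion will play no role.

Let $\Gamma$ be the working covariance matrix, and put

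$$W=\Gamma^{-1/2},\qquad Q=W^TW,\qquad Q_b=W^T\operatorname{diag}(n_{1b},\dots,n_{nb})W,\qquad \|g\|_b^2=g^TQ_bg .$$

We identify a function with its vector of values at the training points. The tree predictor $\hat m_b$ minimizes $\|Y-g\|_b$ over functions $g$ that are constant on each leaf. This is the RF-GLS fit of [10], which Algorithm 3 of [4] calls. (The display in Section 2.1 of [4] resamples the data a second time; we follow the algorithm.)

### 2.2 Out-of-Bag Errors and Weights

The predictor $\hat m_{OOB}(z_i)$ averages $\hat m_b(z_i)$ over the trees with $n_{ib}=0$. If there are none, unit $i$ has zero weight below, and for definiteness we average over all trees. Write

$$\Delta_i=m(X_i)-\hat m_{OOB}(z_i),$$

so that the $i$th out-of-bag error is $\epsilon_i+\Delta_i$.

Fix a target $z=(x,s)$. Let $A_b\times R_b\subset[0,1]^p\times\mathbb R^d$ be its leaf in tree $b$, and let $N_b$ be the number of out-of-bag points in that leaf. The weights are

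$$v_i=v_i(z)=\frac{\sum_b\mathbb 1\{n_{ib}=0,\ z_i\in A_b\times R_b\}}{\sum_bN_b},\qquad 0/0:=0 .$$

### 2.3 Consistency of the Estimated Error Distribution

Let $F_E(\cdot\mid z)$ be the conditional distribution function of the error, and let $\mathbb K_h(w)=h^{-1}\mathbb K(w/h)$. Appendix A.1 recalls the assumptions and states how we read the points that [4] leaves implicit.

**Theorem 2.1** (Jun, Nettleton and Zhu). *Under Assumptions 1–14 of [4], the estimator*

$$\hat F_n(t\mid z)=\sum_{i=1}^nv_i(z)\int_{-\infty}^t\mathbb K_h\big(Y_i-\hat m_{OOB}(z_i)-w\big)\,dw$$

*satisfies, for every $z$, as $n\to\infty$,*

$$\sup_{t\in\mathbb R}\big|\hat F_n(t\mid z)-F_E(t\mid z)\big|\xrightarrow{p}0 .$$

## 3 Conclusion

Theorem 2.1 reduces to counting points in boxes. The proof allows response-dependent splits, splits on location, the bootstrap, and an arbitrarily slow mixing rate. Lemma A.1 takes over the work of the four variance and covariance lemmas of [4]. Lemmas A.2 and A.3 prove directly what [4] draws from [8] and [10].

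Several hypotheses turn out to be unnecessary. We do not use an error density, additivity of $m$, the infill conditions, the moment conditions on the kernel, or any bandwidth condition beyond $h\to0$. Assumption 14 is retained from [4], and it would be useful to derive it from conditions on the algorithm. Covariates that are themselves spatially correlated lie outside the model treated here.

## A Appendix

### A.1 Theoretical Results

We give the model and the assumptions first, then the proof of the theorem, and then three lemmas.

**The model.** The assumptions of [4] do not specify the joint law of covariates and errors. The usual specification has i.i.d. covariates and an error process independent of them. We allow more, so that the error law may vary with $x$. The $X_i$ are i.i.d., and the sequence of *ranks*

$$U_i=F_E(\epsilon_i\mid X_i)$$

is independent of the sequence $(X_i)$. Assumption 1 is imposed on the ranks, and Assumption 4(c) is read given the covariates. Under the usual specification, both follow from the versions printed in [4].

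In keeping with stationarity, $F_E(\cdot\mid x,s)=F_E(\cdot\mid x)$ does not vary with the site. The theorem needs this: Assumption 11(c) requires no split on $s$, and without such splits $\hat F_n$ is the same at every site.

We keep the numbering of [4] and list only the parts that we use.

**Assumption 1** MIXING. *The sequence $(U_i)$ is stationary and $\beta$-mixing.*

We need only the consequence that $\operatorname{Cov}(\mathbb 1\{U_1\le u\},\mathbb 1\{U_{1+j}\le u\})\to0$ as $j\to\infty$.

**Assumptions 2 and 3** WORKING PRECISION. *$W$ is lower triangular with a fixed leading $q\times q$ block. For $j>q$, $W_{ji}=\rho_{j-i}$, where $\rho$ is fixed and vanishes outside $\{0,\dots,q\}$. Also, $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge c_0>0$ for all $i$.*

Hence the absolute row and column sums of $W$ are at most a constant $\Lambda$, and $c_0\|g\|^2\le\|Wg\|^2\le\Lambda^2\|g\|^2$ in the Euclidean norm.

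**Assumption 4** TAILS. *(a) There are $\xi_n\to\infty$ with $\mathbb P(\max_i|\epsilon_i|>\xi_n)\to0$ and $t_n\xi_n^4(\log n)/n\to0$, where $t_n$ is the number of leaves of a tree. (c) For each $\delta>0$ there are $c,C>0$ such that, given the covariates, $|\sum_{i\in I}\epsilon_i|>\delta|I|$ has probability at most $Ce^{-c|I|}$ for each index set $I$.*

The first limit in (a) follows from the truncated moment condition of [4] by Markov's inequality.

**Assumption 5** MEAN FUNCTION. *$m$ is continuous.*

**Assumption 6** SITES. *The empirical distribution $\mu_n$ of the sites satisfies $\mu_n(R)\to\mu(R)$ for every box $R$, where $\mu$ has a continuous density $f_S$.*

**Assumptions 7 and 8** SMOOTHING. *$\mathbb K$ is integrable, $\int\mathbb K=1$, and $h\to0$.*

**Assumption 10** COVARIATES. *The law $\nu$ of $X_1$ has a density on $[0,1]^p$ bounded between two positive constants.*

This includes the uniform law, which is the case worked out in [4].

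**Assumption 11** TREES. *(a) The largest bootstrap count of a leaf is $o(n)$. (c) Given the data, the bootstrap sample and the earlier splits, each split uses any specified covariate with probability at least $\pi>0$. (d) Each child receives at least a fraction $\gamma>0$ of its parent's bootstrap count.*

**Assumptions 12 and 13** ERROR DISTRIBUTION. *$F_E(t\mid x)$ is continuous and strictly increasing in $t$, and $|F_E(t\mid x)-F_E(t\mid x')|\le L\|x-x'\|_1$.*

Continuity in $t$ is implicit in [4], which works with a density. It is also necessary, since $\hat F_n$ is continuous. It makes each $U_i$ uniform on $[0,1]$.

**Assumption 14** WEIGHTS. *For each small $\delta>0$, the conditional means of $v_i$ given $|\Delta_i|<\delta$ and given $|\Delta_i|\ge\delta$ are $O(1/n)$, uniformly in $i$.*

We read the stability event of [4] as referring to the prediction used for unit $i$, namely $\hat m_{OOB}(z_i)$. Thus

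$$\mathbb Ev_i\le \frac Cn,\qquad \mathbb E\big[v_i\mathbb 1\{|\Delta_i|\ge\delta\}\big]\le\frac{C_\delta}{n}\,\mathbb P(|\Delta_i|\ge\delta).\tag{1}$$

Throughout, $n$ is large. The constants $C$, and those in $O(\cdot)$, do not depend on $n$, the tree or the box.

**[Proof of Theorem 2.1]** By the stopping rule and Assumption 11(a,d), every leaf has bootstrap count in $[\gamma k,k]$, and $k=o(n)$. These counts add up to $n$, so $t_n\ge n/k$. Assumption 4(a) now gives

$$\lambda\xi_n\to0,\qquad\text{where }\lambda:=\sqrt{(\log n)/k}.\tag{2}$$

In particular, $k/\log n\to\infty$.

Write $F=F_E(\cdot\mid x)$ and $\tilde F(t)=\sum_iv_i\mathbb 1\{\epsilon_i+\Delta_i\le t\}$. Since $\hat F_n(t\mid z)=\int\tilde F(t+hw)\mathbb K(w)\,dw$,

$$\sup_t|\hat F_n(t\mid z)-F(t)|\le\|\mathbb K\|_1\sup_t|\tilde F(t)-F(t)|+\int\sup_t|F(t+hw)-F(t)|\,|\mathbb K(w)|\,dw .$$

The integral tends to zero by uniform continuity and dominated convergence. As $\tilde F$ is monotone with values in $[0,1]$ and $F$ is a continuous distribution function, it suffices to show that $\tilde F(t)\xrightarrow{p}F(t)$ for each $t$.

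Define a variance term and a shift term by

$$V(u)=\sum_iv_i\mathbb 1\{U_i\le u\},\qquad S_\delta=\sum_iv_i\mathbb 1\{|\Delta_i|\ge\delta\ \text{ or }\ \|X_i-x\|_1>\delta\}.$$

The inequalities $\epsilon_i\le t$ and $U_i\le F_E(t\mid X_i)$ are equivalent. The Lipschitz condition therefore gives

$$V\big(F(t-\delta)-L\delta\big)-S_\delta\ \le\ \tilde F(t)\ \le\ V\big(F(t+\delta)+L\delta\big)+S_\delta .$$

We show that $V(u)\xrightarrow{p}u$ for $u\in[0,1]$ and that $S_\delta\xrightarrow{p}0$. Letting $\delta\downarrow0$ then proves the theorem.

For a spatial box $R$, let $H(R,u)=n^{-1}\#\{i:s_i\in R,\ U_i\le u\}$, so that $H(R,1)=\mu_n(R)$. Put $\omega_b=N_b/\sum_{b'}N_{b'}$. By Lemma A.1, with probability tending to one, all the $N_b$ are of exact order $k$ and

$$\max_b\omega_b\le\frac CB,\qquad V(u)=\sum_b\omega_b\frac{H(R_b,u)}{H(R_b,1)}+O(\lambda).\tag{3}$$

**The variance term.** For fixed $R$ and $u$, the mean of $H(R,u)$ tends to $u\mu(R)$. Its variance is at most

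$$\frac2n\sum_{j=0}^{n-1}\big|\operatorname{Cov}(\mathbb 1\{U_1\le u\},\mathbb 1\{U_{1+j}\le u\})\big|\to0 .$$

Since $\mu$ has a density, finitely many boxes approximate every box from inside and outside to any given accuracy in $\mu$. By monotonicity in $R$, it follows that $\sup_R|H(R,u)-u\mu(R)|\xrightarrow{p}0$. For each $\eta>0$, the ratios in (3) thus converge to $u$ uniformly over the trees with $\mu(R_b)>\eta$.

All the ratios lie in $[0,1]$, so it remains to show that the other trees carry little weight. Let $\varphi(y)$ be the $\mu$-measure of the smallest box containing $s$ and $y$. Then $\varphi\le\mu(R_b)$ on $R_b$, and (1) gives

$$\mathbb E\sum_{b:\,\mu(R_b)\le\eta}\omega_b\ \le\sum_{i:\,\varphi(s_i)\le\eta}\mathbb Ev_i\ \le\ C\mu_n\{\varphi\le\eta\}.$$

The function $\varphi$ is continuous and $\mu_n\to\mu$ weakly, so the upper limit of the right side is at most $C\mu\{\varphi\le\eta\}$. As $\eta\downarrow0$, this decreases to $C\mu\{\varphi=0\}$. That is zero, because $\varphi(y)>0$ whenever $f_S(y)>0$ and $y$ differs from $s$ in every coordinate. Hence $V(u)\xrightarrow{p}u$.

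**The shift term.** On the event where (3) holds,

$$S_\delta\le\sum_iv_i\mathbb 1\{|\Delta_i|\ge\delta\}+\frac{C}{B\delta}\sum_b\operatorname{diam}A_b ,$$

with diameters taken in $\|\cdot\|_1$. The mean of the first term tends to zero by (1) and Lemma A.3. The mean of the second tends to zero by Lemma A.2. ∎

**A union bound.** Let $T_i$ be independent with $\sum_i\mathbb E[T_i^2e^{|T_i|}]\le\sigma^2$. From $e^y\le1+y+y^2e^{|y|}$ and $\lambda\le1$ we get $\mathbb E\exp\{\pm\lambda\sum_i(T_i-\mathbb ET_i)\}\le e^{\lambda^2\sigma^2}$. Markov's inequality gives, for every $\kappa>0$,

$$\mathbb P\Big(\Big|\sum_i(T_i-\mathbb ET_i)\Big|>\lambda(\sigma^2+\kappa k)\Big)\le2n^{-\kappa}.\tag{4}$$

The counts $(n_{ib})_i$ of one tree have the law of independent Poisson(1) variables conditioned to sum to $n$, an event of probability at least $1/(e\sqrt n)$. We may therefore apply (4) as though the counts were independent Poisson variables, at the cost of a factor $e\sqrt n$ in the probability. For $\kappa$ large, the bound then holds for all trees and polynomially many sums at once, with probability tending to one.

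**Lemma A.1** *There is an event $G$ with $\mathbb P(G)\to1$ on which the following holds for every node $A\times R$ of every tree, with $M$ its bootstrap count.*

*(i) Both $n\nu(A)\mu_n(R)$ and the number of training points in the node equal $M(1+O(\lambda))$.*

*(ii) For every $u\in[0,1]$, the node contains $e^{-1}n\nu(A)H(R,u)+O(\lambda M)$ out-of-bag points with $U_i\le u$.*

**[Proof of Lemma A.1]** Condition on $(U_i)$, which leaves the $X_i$ i.i.d. As $R$ and $u$ vary, there are polynomially many sets $I=\{i:s_i\in R,\ U_i\le u\}$. Let $\psi(N)$ be $N$, $1$ or $\mathbb 1\{N=0\}$, with Poisson mean $\bar\psi=1$, $1$ or $e^{-1}$. By (4) with $\sigma^2=C\nu(A)|I|$, with probability tending to one,

$$\sum_{i\in I}\psi(n_{ib})\mathbb 1\{X_i\in A\}=\bar\psi\,\nu(A)|I|+O\big(\lambda(\nu(A)|I|+k)\big)\tag{5}$$

for all $b$, $\psi$, $I$ and all boxes $A$ with corners in $n^{-1}\mathbb Z^p$. Any box lies between two such boxes, the inner one possibly empty, whose $\nu$-measures differ by $O(1/n)$. The left side is monotone in $A$ and $\lambda k\ge1$, so (5) extends to all boxes.

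Take $u=1$ and $\psi(N)=N$. Since $M\ge\gamma k$, we obtain $n\nu(A)\mu_n(R)=M(1+O(\lambda))$. The error in (5) is thus $O(\lambda M)$ at a node, and the other two choices of $\psi$ give the remaining claims. ∎

**Lemma A.2** *The expected diameter of the covariate box of the leaf containing $z'$ tends to zero, uniformly over the trees and over $z'\in\{z,z_1,\dots,z_n\}$.*

**[Proof of Lemma A.2]** Suppose that $A\times R$ is split along covariate $j$. On $G$, each part of $A$ has measure at least $\gamma\nu(A)/2$, by Lemma A.1(i). By Assumption 10, the $j$th side of each part is therefore at most $1-\gamma'$ times that of $A$, for a constant $\gamma'>0$.

A node at depth $a$ has bootstrap count at least $\gamma^an$. Every leaf thus has depth at least $D=\lfloor\log(n/k)/\log(1/\gamma)\rfloor$, and $D\to\infty$. Let $D_j$ count the splits on covariate $j$ among the first $D$ on the path to $z'$. Applying Assumption 11(c) one split at a time gives $\mathbb E(1-\gamma')^{D_j}\le(1-\pi\gamma')^D$. The expected diameter is at most $p(1-\pi\gamma')^D+p\,\mathbb P(G^c)\to0$. ∎

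**Lemma A.3** *For every $\delta>0$, $\ n^{-1}\sum_i\mathbb P(|\Delta_i|\ge\delta)\to0$.*

**[Proof of Lemma A.3]** Call the set of indices of the training points in a box a *cell*. There are at most $(n+1)^{2(p+d)}$ cells, and they are determined by the covariates. On $G$, the cell of each leaf has size in $[\gamma k/2,2k]$. We claim that there are numbers $\eta_n\to0$ and an event $G'\subset G$, with $\mathbb P(G')\to1$, on which every tree satisfies

$$|\mathbb 1_I^TQ_b\epsilon|\le\eta_n|I|\quad\text{for each leaf cell }I,\tag{6}$$

$$\|g\|\le C\|g\|_b\quad\text{for each $g$ that is constant on leaves}.\tag{7}$$

*Proof of (6).* Consider all cells $I$ of size in $[\gamma k/2,2k]$. Condition on data with $\max_i|\epsilon_i|\le\xi_n$. The sum

$$\mathbb 1_I^TQ_b\epsilon=\sum_jn_{jb}(W\mathbb 1_I)_j(W\epsilon)_j$$

has $O(k)$ nonzero coefficients, each at most $\Lambda^2\xi_n$ in size. Divide by $\Lambda^2\xi_n$ and apply (4). Uniformly in $I$ and $b$, the sum differs from $\mathbb 1_I^TQ\epsilon$ by $O(\lambda\xi_nk)$, which is $o(k)$ by (2).

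Apart from its first and last $q$ rows, $Q$ is a band matrix with constant diagonals $c_j'$. Hence

$$\mathbb 1_I^TQ\epsilon=\sum_{|j|\le q}c_j'\sum_{i\in I,\ q<i\le n-q}\epsilon_{i+j}+O(\xi_n).$$

Here $\xi_n=o(k)$. Since $k/\log n\to\infty$, Assumption 4(c) and a union bound, given the covariates only, make the inner sums $o_p(k)$ uniformly in $I$. This proves (6).

*Proof of (7).* Condition on the data. For $a\ge1$, let $\mathcal J_a$ consist of the sets $J=\{j:|(Ww)_j|>2\Lambda\}$, where $w$ is a combination of $a$ cell indicators with integer coefficients in $[-n,n]$. Then $|\mathcal J_a|\le n^{Ca}$. For a fixed $J$, the sum $\sum_{j\in J}n_{jb}$ is binomial with mean $|J|$, so $\mathbb E\exp(-\sum_{j\in J}n_{jb})\le e^{-|J|/2}$. By Markov's inequality and a union bound, for a large constant $C_1$ and with probability tending to one,

$$\sum_{j\in J}n_{jb}\ge\tfrac12|J|-C_1a\log n\qquad\text{for all }b,\ a\ge1,\ J\in\mathcal J_a .$$

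Let $g$ have leaf values $\theta_l$, scaled so that $\sum_l\theta_l^2=1$. For $\tau\ge1/n$, round $g/\tau$ toward zero to an integer vector $w$. It is nonzero on $a(\tau)=\#\{l:|\theta_l|\ge\tau\}$ leaves, and $\|Ww-Wg/\tau\|_\infty\le\Lambda$. Its set $J$ thus contains every $j$ with $|(Wg)_j|>3\Lambda\tau$, and only $j$ with $|(Wg)_j|>\Lambda\tau$. Therefore

$$\sum_jn_{jb}\mathbb 1\{|(Wg)_j|>\Lambda\tau\}\ge\tfrac12\#\{j:|(Wg)_j|>3\Lambda\tau\}-C_1a(\tau)\log n .$$

This also holds when $a(\tau)=0$, since $J$ is then empty. Integrate against $2\tau\,d\tau$ over $[1/n,\infty)$, using $\int_0^\infty2\tau a(\tau)\,d\tau=1$, to get

$$\frac{\|g\|_b^2}{\Lambda^2}\ge\frac{\|Wg\|^2}{18\Lambda^2}-1-C_1\log n .$$

Now $\|Wg\|^2\ge c_0\|g\|^2$, and on $G$ we have $\|g\|^2\ge\gamma k/2$, which dominates $\log n$. This proves (7).

*One tree.* Let $\bar m$ equal, on each leaf, the value of $m$ at the center of the leaf's covariate box. Put $r=m-\bar m$ and $g=\hat m_b-\bar m$. The normal equations give $g^TQ_b(\epsilon+r-g)=0$. On $G'$, (6) then yields

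$$\|g\|_b^2\le\eta_n\sqrt n\,\|g\|+\|g\|_b\|r\|_b ,$$

and (7) turns this into

$$\|\hat m_b-m\|\le C\big(\eta_n\sqrt n+\|r\|_b+\|r\|\big).$$

By Lemma A.2 and the uniform continuity of $m$, $\mathbb E\|r\|^2=o(n)$. The entries of $Wr$ are bounded, so

$$\|r\|_b^2\le C\sum_jn_{jb}|(Wr)_j|\le C\Big(\sum_jn_{jb}^2\Big)^{1/2}\|r\| .$$

Since $\mathbb E\sum_jn_{jb}^2\le2n$, the Cauchy–Schwarz inequality gives $\mathbb E\|r\|_b^2=o(n)$. Hence, uniformly in $b$,

$$\mathbb E\big[\mathbb 1_{G'}\|\hat m_b-m\|^2\big]=o(n).\tag{8}$$

*The out-of-bag average.* Let $\bar\Delta_i=B^{-1}\sum_b|\hat m_b(z_i)-m(X_i)|$, and let $B_i$ be the number of trees averaged in $\hat m_{OOB}(z_i)$. Then $|\Delta_i|\le(B/B_i)\bar\Delta_i$. The number $Z_i$ of trees with $n_{ib}=0$ is binomial with success probability $(1-1/n)^n\ge1/4$, so $\mathbb E(1+Z_i)^{-1}\le4/B$. As $B_i\ge(1+Z_i)/2$, we have $\mathbb E(B/B_i)\le8$. For every $T>0$, Markov's inequality gives

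$$\frac1n\sum_i\mathbb P(|\Delta_i|\ge\delta)\le\mathbb P(G'^c)+\frac8T+\frac T{n\delta}\sum_i\mathbb E\big[\mathbb 1_{G'}\bar\Delta_i\big].$$

The last term tends to zero by (8). Let $n\to\infty$ and then $T\to\infty$. ∎
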